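# THE ENDS DECIDE: A SORTING PROOF FOR FAIL-SAFE CONSENSUS OVER LABEL HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ sources report leaves of a tree and up to $f$ of them are corrupted. A recent theorem identifies the most specific answer sure to respect the majority of the others: the deepest subtree with more than $(M+f)/2$ reports. Its main step finds a corrupted set that makes this subtree exactly the honest majority's answer, and the known proof does so by a case analysis over the subtree's children. We prove the full theorem with no cases and no reference to children. Sort the reports from left to right, keep $\lceil (M-f)/2\rceil$ at each end, and declare the middle corrupted. A subtree with a majority of the kept reports reaches both ends, so it contains the middle as well. The same argument extends optimality under supermajority requirements from subtree-valued rules to all set-valued rules.

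## 1 INTRODUCTION

Classifiers or annotators that label an object from a taxonomy may split over its species and still agree on its genus. An aggregator that distrusts some of them can therefore retreat to a coarser node. How far must it retreat? Anonymous (2026, Theorem 1) gave the exact answer. Call a rule *$f$-safe* if its output contains the deepest subtree backed by a strict majority of the honest sources, whichever set of at most $f$ sources is corrupted. The deepest subtree $Q_f$ with more than $(M+f)/2$ reports is $f$-safe, and every $f$-safe output contains it.

Safety takes one inequality. Optimality rests on a *witness*: a set of at most $f$ sources whose removal leaves $Q_f$ as the deepest majority subtree. The obstacle is that removing reports to destroy one majority can create another. The original proof removes a tuned number of reports from the heaviest child of $Q_f$, then checks $Q_f$, that child and each of its siblings.

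We choose a witness that lies inside *every* subtree that has a majority after the removal, so the obstacle never arises. Table 1 shows it on ten reports.

Table 1: The witness for the sorted reports $aaaaaabccd$, in a hierarchy containing the subtrees $\{a\}\subset\{a,b\}\subset\{a,b,c\}\subset\{a,b,c,d\}$. Dots mark the reports declared corrupted.

| $f$ | kept reports | their deepest majority subtree, equal to $Q_f$ |
|---|---|---|
| 0, 1 | `a a a a a a b c c d` | $\{a\}$ |
| 2, 3 | `a a a a . . b c c d` | $\{a,b\}$ |
| 4, 5 | `a a a . . . . c c d` | $\{a,b,c\}$ |
| 6, 7 | `a a . . . . . . c d` | $\{a,b,c\}$ |
| 8, 9 | `a . . . . . . . . d` | $\{a,b,c,d\}$ |

This note contributes:

- **A proof without cases** (Theorem 1, Table 2). The witness is a fixed block of positions in the sorted list. It is chosen without computing $Q_f$ or any count, and one observation about intervals verifies it.
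- **Set-valued optimality for supermajorities** (Proposition 1). The argument also applies when safety refers to an honest supermajority. There, Anonymous (2026, Proposition 6) proved optimality only among rules that output a subtree.

## 2 RELATED WORK

**Safe consensus on hierarchies.** The model and Theorem 1 are due to Anonymous (2026), whose proof is the only earlier one known to us. We keep its outline of safety, witness and optimality. Our safety inequality is theirs written for complements, and optimality follows from the witness in the same way. The new part is the witness and its verification.

**Quotas against faulty voters.** Majority consensus of trees goes back to Margush & McMorris (1981), and the quota $(M+f)/2$ appears in Byzantine quorum systems (Malkhi & Reiter, 1998). For one proposal against a status quo, Shahaf et al. (2019) show that this supermajority protects the honest majority from fake voters. Meir et al. (2020) extend the analysis to partial participation. For flat labels, Xu et al. (2026) certify the honest plurality by a margin above $f$.

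**Sorting and extreme points.** Our ingredients are familiar. It is folklore that subtrees are intervals in depth-first order, and that a set of leaves has the same lowest common ancestor as its first and last members. The latter fact is the case of our argument with one report kept at each end. Eswaran & Tarjan (1976) use this order to pair leaves in connectivity augmentation. Keeping several extreme points on each side is the one-dimensional form of the peeling coresets for fitting with outliers (Agarwal et al., 2008). Approximate agreement also sorts its inputs, but discards the extremes (Dolev et al., 1986). None of these results is invoked below.

## 3 SETTING

**Label hierarchies as intervals.** The labels $\mathcal Y$ are the leaves of a rooted tree. A *ball* is the set of labels under a node. Order the labels as a depth-first traversal meets them.

**Lemma 1 (Nested intervals).** *Every ball is an interval of this order, and two balls that meet are nested.*

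*Proof.* The traversal finishes a subtree before leaving it. Two nodes above a common leaf lie on one path from the root. □

**Sources and safety.** We assume the following.

- **(A1)** The tree is finite. The original also asks for leaves of equal depth and a branching root, but we need neither.
- **(A2)** A *profile* $s\in\mathcal Y^M$ lists one report per source, and $n_s(B)$ is the number of its reports in $B$.
- **(A3)** The corrupted sources form an unknown set $Z\subseteq[M]$ with $|Z|\le f$, for an integer $0\le f<M$. The *honest reports* are $h=s|_{[M]\setminus Z}$.

Let $C(h)$ be the deepest ball with $n_h(B)>|h|/2$, and $Q_f(s)$ the deepest ball with $n_s(B)>(M+f)/2$. In either definition the root qualifies, and any two qualifying balls share a report and so are nested. The deepest one therefore exists and is the *smallest*: it is contained in all the others.

A *rule* is any map from profiles to subsets of $\mathcal Y$. In particular, it may use the identities of the sources and need not output a ball.

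**Definition 1 ($f$-safety; Anonymous, 2026).** A rule $A$ is *$f$-safe* when $C(s|_{[M]\setminus Z})\subseteq A(s)$ for all $s$ and all $|Z|\le f$.

## 4 THE FINEST SAFE CONSENSUS BY SORTING

We prove the theorem in full here. The proof of its extension is in Appendix B.

**Theorem 1 (The finest safe rule; Anonymous, 2026).** *Assume (A1) to (A3).*

*(i) The rule $Q_f$ is $f$-safe.*

*(ii) Each profile $s$ admits a set $Z$ with $|Z|\le f$ and $C(s|_{[M]\setminus Z})=Q_f(s)$.*

*(iii) Each $f$-safe rule $A$ has $A(s)\supseteq Q_f(s)$ for all $s$.*

*Proof.* Let $d_s(B)$ and $d_h(B)$ count the reports of $s$ and of $h$ that $B$ *misses*. Then $Q=Q_f(s)$ is the smallest ball with $d_s(B)<(M-f)/2$, and $C(h)$ is the smallest ball with $d_h(B)<|h|/2$.

(i) Whenever $|Z|\le f$, we have $d_h(Q)\le d_s(Q)<(M-f)/2\le |h|/2$, so $C(h)\subseteq Q$.

(ii) Sort the reports and put $k=\lceil (M-f)/2\rceil$. Let $h$ consist of the reports among the first $k$ or the last $k$, and let $Z$ be the sources of those in between. Then $|h|\le 2k$, and $|Z|\le f$ because $M-2k\le f$.

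The ball $C(h)$ misses fewer than $|h|/2\le k$ reports of $h$, so it contains one of the first $k$ and one of the last $k$. Being an interval, it contains every report from $Z$. Hence
$$d_s(C(h))=d_h(C(h))\le k-1<(M-f)/2 .$$
So $Q\subseteq C(h)$, and (i) gives equality.

(iii) For this $Z$, safety gives $A(s)\supseteq C(h)=Q$. □

Equal reports may be sorted in any order. The two end blocks overlap only if $f=0$ and $M$ is odd. Then $Z$ is empty and the proof applies as written.

**Stricter majorities.** For $\frac12\le\alpha<1$, let $C_\alpha(h)$ be the deepest ball with $n_h(B)>\alpha|h|$. Call a rule *$(f,\alpha)$-safe* if it satisfies Definition 1 with $C_\alpha$ in place of $C$. Let $Q_{f,\alpha}(s)$ be the deepest ball with $n_s(B)>\alpha M+(1-\alpha)f$. Anonymous (2026, Proposition 6) showed that $Q_{f,\alpha}$ is the finest $(f,\alpha)$-safe rule among those that output a ball. Sorting removes that restriction.

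**Proposition 1 (Supermajority witnesses).** *The rule $Q_{f,\alpha}$ is $(f,\alpha)$-safe, and each profile $s$ admits a set $Z$ with $|Z|\le f$ and $C_\alpha(s|_{[M]\setminus Z})=Q_{f,\alpha}(s)$. Hence every $(f,\alpha)$-safe rule, set-valued or not, contains $Q_{f,\alpha}(s)$ on every profile.*

## 5 DISCUSSION AND LIMITATIONS

**What the proof uses.** Nesting is needed only to define the two deepest balls. The counting in (i) and (ii) applies to any interval of labels. It shows that an interval holds a strict majority of the kept reports exactly when it holds more than $(M+f)/2$ of all reports. A single witness therefore serves every hierarchy with the same leaf order.

**Limitations.** The original proof is already elementary. We replace its tuned construction and case analysis at the cost of one extra fact, that balls are intervals (Table 2). Our witness has $f$ or $f-1$ sources, while the original one can be smaller. The argument concerns equally weighted label reports. For weighted sources and for probability reports, Anonymous (2026, Appendix B) gives counterexamples to set-valued optimality.

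## 6 CONCLUSION

Deleting the middle of the sorted reports turns the quota $(M+f)/2$ into a simple majority for all subtrees at once. No rule can exclude that the middle reports were the corrupted ones, so no safe rule is more specific than $Q_f$.

## AI USE STATEMENT

This note and its proofs were produced by an AI system. No code was run, and no claim depends on computation.

## A POSITIONING

Table 2: The two proofs of Theorem 1(ii), step by step.

| | Anonymous (2026, Appendix B) | This note |
|---|---|---|
| Facts about the tree | majority balls form a chain; children of a ball are disjoint | majority balls form a chain; balls are intervals |
| Needed to choose $Z$ | $Q_f(s)$, its heaviest child, and that child's count $c$ | the sorted list |
| Witness | $z=\max(0,2c-M)$ sources in that child | positions $k+1,\dots,M-k$ |
| Size checks | $z\le f$ and $z\le c$ | $M-2k\le f$ |
| Verification | separate estimates for $Q_f(s)$, the heaviest child and the other children | $C(h)$ contains the middle, so it meets the quota |
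| Case distinctions | $Q_f(s)$ a leaf or not; $z=0$ or $z>0$ | none |

## B PROOFS

*Proof of Proposition 1.* Put $\beta=1-\alpha\in(0,\frac12]$. Both quotas imply a strict majority and are met by the root. As in Section 3, $C_\alpha(h)$ is therefore the smallest ball with $d_h(B)<\beta|h|$, and $Q=Q_{f,\alpha}(s)$ is the smallest ball with $d_s(B)<\beta(M-f)$.

Whenever $|Z|\le f$, we have $d_h(Q)\le d_s(Q)<\beta(M-f)\le\beta|h|$. So $C_\alpha(h)\subseteq Q$, which is safety.

For the witness, sort the reports and put $k=\lceil\beta(M-f)\rceil$, so that $1\le k\le M$. Call a report *inner* if it is among neither the first $k$ nor the last $k$. Let $Z$ be the sources of $f$ inner reports, or of all inner reports if there are fewer than $f$. Then $|h|=M-f$ or $|h|\le 2k$, and either way $\beta|h|\le k$.

Thus $C_\alpha(h)$ misses fewer than $k$ reports of $h$. It contains one of the first $k$ reports and one of the last $k$, hence every inner report. Therefore
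$$d_s(C_\alpha(h))=d_h(C_\alpha(h))\le k-1<\beta(M-f),$$
so $Q\subseteq C_\alpha(h)$, and the two are equal. Every $(f,\alpha)$-safe rule contains $C_\alpha(h)$ for this $Z$, and so contains $Q$. □
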